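\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage[all]{xy}
\usepackage{hyperref}

\newcommand{\LEA}{\mathcal{L}(\circ)}
\newcommand{\LEC}{\mathcal{L}(\circ,c)}
\newcommand{\Ko}{\mathbf{K}^{\circ}}
\newcommand{\KBo}{\mathbf{KB}^{\circ}}
\newcommand{\KTro}{\mathbf{K4}^{\circ}}
\newcommand{\KEo}{\mathbf{KB5}^{\circ}}
\newcommand{\Kn}{\mathbf{K}_n}
\newcommand{\Ktn}{\mathbf{K}^t_n}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\NExt}{\operatorname{NExt}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gF}{\mathfrak{F}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Logics of Essence and Accident\\ Simulate All Normal Modal Logics}
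\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The language whose only modality is {\em essence} (`if true, then necessarily true') is a proper fragment of the modal language. We show that the lattice of its logics nevertheless contains, as an interval, a copy of the lattice of all normal logics with any given finite number of unary modalities. Such an interval lies below every essence logic except the minimal one. For tense logics we can prescribe the top of the interval: every non-minimal essence logic valid on the two-element cluster is the top of an interval isomorphic to the lattice of all tense logics. If this logic properly extends the symmetric system $\KBo$, the interval can be taken to consist of extensions of $\KBo$, which are notational variants of normal extensions of $\mathbf{KTB}$. The isomorphism preserves and reflects completeness, the finite model property, tabularity, decidability and finite axiomatizability, whenever the top logic has the property. It follows that there are exactly three finitely axiomatizable extensions of $\KBo$ whose axiomatizations over $\KBo$ can be recognized by an algorithm. It also follows that, over symmetric frames, first-order definability of essence formulas is undecidable, and frame consequence is as hard as second-order validity.
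\end{abstract}

\section{Introduction}

On the {\em de dicto} reading, a proposition is accidental when it is true without being necessary, and essential otherwise. Marcos~\cite{Marcos} took the essence operator $\circ\phi$, with the meaning of $\phi\to\Box\phi$, as the sole modality of a language $\LEA$. The same language describes unknown truths~\cite{Steinsvold2} and G\"odel sentences~\cite{Kushida}.

Two questions have guided its study: how its logics are to be axiomatized, and which frame properties it can define. Marcos axiomatized the minimal logic $\Ko$, showed that several basic frame properties are undefinable, and asked for a description of the definable ones. Steinsvold~\cite{Steinsvold} treated transitive and related frames. Fan~\cite{Fan} defined symmetry, proved the symmetric system $\KBo$ complete, and gave a method for computing candidate axioms from modal ones. Gilbert and Venturi~\cite{GV} proved general soundness and completeness theorems for translated axioms.

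The language is weak in two evident ways. It cannot detect loops, and all its variable-free formulas are equivalent to $\top$ or $\bot$. One might therefore hope that its logics, and especially the symmetric ones, admit a simpler theory than modal logics in general. We show that they do not. Our two main results are these.
\begin{itemize}
\item Let $B$ be $\Ko$ or $\KBo$, and let $E$ be any proper extension of $B$ that is valid on the two-element cluster. Then $E$ is the top of an interval of extensions of $B$ that is isomorphic to the lattice of {\em all} tense logics in $n$ pairs of modalities, for any $n\geq1$. If $E$ is finitely axiomatizable, the isomorphism acts computably on axioms (Theorem~\ref{thm.tense}).
\item Below every essence logic other than $\Ko$ there is an interval isomorphic to the lattice of {\em all} normal logics in $n$ unary modalities, for any $n\geq1$ (Theorem~\ref{thm.modal}).
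\end{itemize}
For $B=\KBo$ the first result covers all extensions of $B$ but three, and it is false for those three. For $B=\Ko$ it covers the systems $\KTro$, $\KBo$ and $\KEo$ of~\cite{Fan}. One consequence is that no algorithm can check whether a candidate formula axiomatizes one of these systems, even if it is known to be a theorem of the system and to define the right frames.

Thomason's simulation of several modalities by one~\cite{Th74,KW} marks the different kinds of worlds by variable-free formulas, which we lack. We first carry out a simulation with an auxiliary constant. Its frames are built so that, unless a model collapses onto at most two worlds, the constant can be defined from the valuation, whatever the valuation may be. This lets us remove the constant without merging any two logics and without creating new ones in between.

Section~\ref{sec.lang} fixes the setting. Section~\ref{sec.sim} gives the simulation with a constant, and Section~\ref{sec.exp} shows how to express the constant. The main theorems are proved in Section~\ref{sec.iso}, and are applied to axiomatization in Section~\ref{sec.ax} and to frame correspondence in Section~\ref{sec.corr}. Section~\ref{sec.comp} discusses related work, and Section~\ref{sec.close} states what remains open. Two routine proofs are in Appendix~\ref{app.proofs}. The results that we quote are listed in Appendix~\ref{app.prelim}.

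\section{Language and Semantics}\label{sec.lang}

\begin{definition}[Language and semantics]
The formulas of $\LEA$ are given by
$$\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\circ\phi,$$
where $p$ ranges over a countably infinite set of variables. In a Kripke model, $\circ\phi$ is true at $s$ iff either $\phi$ is false at $s$ or $\phi$ is true at all successors of $s$. The language $\LEC$ has in addition a propositional constant $c$, which substitutions leave fixed. A {\em marked frame} is a frame with a distinguished subset, which interprets $c$.
\end{definition}

Adding loops to a model changes no truth value. We therefore take {\em all frames for $\LEA$ and $\LEC$ to be reflexive}. We write $\Box\phi$ for $\phi\land\circ\phi$ and $\Diamond\phi$ for $\neg\Box\neg\phi$. These have their usual meanings, and $\Box^m\phi$ says that $\phi$ holds everywhere within $m$ steps. We call the formulas of $\LEA$ {\em $c$-free}.

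\begin{definition}[Essence logic]
An {\em essence logic} is a subset of $\LEA$ that contains the tautologies and the formulas
$$\circ\top,\qquad \neg p\to\circ p,\qquad \circ p\land\circ q\to\circ(p\land q),$$
and is closed under modus ponens, substitution, and the rule leading from $\phi\to\psi$ to $\circ\phi\land\phi\to\circ\psi$. A {\em $c$-logic} is defined in the same way in $\LEC$. The least logic containing $E$ and $\Gamma$, in the language under discussion, is $E+\Gamma$. The least essence logic is $\Ko$, and $\KBo=\Ko+(p\to\circ(\circ\neg p\to p))$.
\end{definition}

The logics $\Ko$ and $\KBo$ are determined by all frames and by the symmetric frames, respectively~\cite{Fan}. The following observation underlies the translations in~\cite{Fan,GV}.

\begin{proposition}\label{prop.KT}
A subset of $\LEA$ is an essence logic iff it contains all valid formulas and is closed under modus ponens, substitution, and the rule leading from $\phi$ to $\Box\phi$.
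\end{proposition}

\begin{proof}
An essence logic contains $\Ko$, hence all valid formulas. If it contains $\phi$, then the rule for $\circ$ applied to $\top\to\phi$ gives $\circ\phi$, and so $\Box\phi$. For the converse, use the valid formula $\Box(\phi\to\psi)\to(\circ\phi\land\phi\to\circ\psi)$.
\end{proof}

As $\circ\phi\lra(\phi\to\Box\phi)$ is valid, essence logics are notational variants of the normal extensions of $\mathbf{KT}$. The systems $\Ko,\KBo,\KTro,\KEo$ correspond to $\mathbf{KT},\mathbf{KTB},\mathbf{S4},\mathbf{S5}$. So we may use the standard tools of modal logic, and treat $\Diamond$ as primitive in inductions. In particular, $\psi\in E+\Gamma$ iff
\begin{equation}\label{eq.DT}\tag{DT}
\Box^m(\psi_1\land\dots\land\psi_l)\to\psi\ \in\ E
\end{equation}
for some $m$ and some substitution instances $\psi_i$ of members of $\Gamma$.

We write $\Log$ for the logic of a frame or a class of frames. A logic is {\em complete}, has the {\em finite model property}, or is {\em tabular}, if it is the logic of a class of frames, of a class of finite frames, or of a finite set of finite frames, respectively. The class may be empty. By $C_1$ and $C_2$ we denote the one-element and the two-element frame with the universal relation.

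\begin{definition}[Modal and tense logics]
An {\em $n$-frame} is a structure $\F=\lr{W,R_1,\dots,R_n}$ with arbitrary binary relations. The logic $\Kn$ of all $n$-frames has a diamond $\lr{i}$ and a box $[i]$ for each $R_i$. The tense logic $\Ktn$ has also $\lr{-i}$ and $[-i]$ for the converse of $R_i$. We write $\NExt L$ for the lattice of normal extensions of $L$, the inconsistent one included. A {\em tense logic} is a member of some $\NExt\Ktn$.
\end{definition}

\section{Simulation with a constant}\label{sec.sim}

Fix $B\in\{\Ko,\KBo\}$, a $c$-free formula $\phi_0\notin B$, and $n\geq1$. We treat two cases together. In the {\em tense case} we put $S=\Ktn$. In the {\em modal case} we put $S=\Kn$ and require $B=\Ko$.

We first build a finite frame $G$ that refutes $\phi_0$. All its points have loops. An {\em edge} is a pair of opposite arrows, and a {\em path} consists of edges. A {\em walk} follows arrows and may repeat points.

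By the finite model property of $B$, the formula $\phi_0$ is false at a point $s_0$ of a finite reflexive model, which is symmetric if $B=\KBo$. Let $d\geq1$ be at least the modal depth of $\phi_0$. Let $T$ be the tree of walks of length at most $d$ from $s_0$, and let $r$ be its root. Draw an arrow from each walk to each of its one-step extensions, and also the opposite arrow if $B=\KBo$. Give a walk the valuation of its last point. The leaves $\ell_1,\dots,\ell_k$ are exactly the walks of length $d$.

The last-point map sends the successors of a non-leaf onto the successors of its last point. By induction on formulas, a walk of length $j$ agrees with its last point on all formulas of depth at most $d-j$. Hence
\begin{equation}\label{eq.plant}
\parbox{0.85\textwidth}{$\phi_0$ is false at $r$ in every extension of the model $T$ that gives no new successors to non-leaves.}
\end{equation}

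\begin{definition}[The frame $G$]
Attach to each $\ell_j$ a path with $k$ new points, and call its far end $y_j$. Let $T'$ be the result, and let $h=|T'|+k+2n+4$. The {\em body} consists of $T'$ and the following:
\begin{itemize}
\item a new path $u_0,\dots,u_h$, called the {\em spine};
\item an edge between $u_j$ and $y_j$, for $1\leq j\leq k$;
\item new points $a_i,b_i$, called {\em ports}, joined by an edge to $u_{k+2i-1}$ and $u_{k+2i}$ respectively, for $1\leq i\leq n$;
\item a path $u_{h-3},z_1$ and a path $u_{h-3},z_2,z_3$, where $z_1,z_2,z_3$ are new;
\item if $B=\Ko$, an arrow from $u_0$ to $r$.
\end{itemize}
Let $N$ be the number of points of the body. The frame $G$ is obtained by adding a path $x_0,\dots,x_N$, where $x_N=u_0$ and the other points are new.
\end{definition}
$$
\xymatrix@R=12pt@C=8pt{
 & & & T'\ar@{-}[d] & & a_1\ar@{-}[d] & b_1\ar@{-}[d] & & z_1\ar@{-}[d] & & & \\
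x_0\ar@{.}[rr] & & u_0\ar@{.}[r] & u_j\ar@{.}[rr] & & u_{k+1}\ar@{-}[r] & u_{k+2}\ar@{.}[rr] & & u_{h-3}\ar@{-}[r]\ar@{-}[d] & u_{h-2}\ar@{-}[r] & u_{h-1}\ar@{-}[r] & u_h\\
 & & & & & & & & z_2\ar@{-}[r] & z_3 & &
}
$$
The body is strongly connected, and so is $G$, which has $2N$ points. If $B=\KBo$, then $G$ is symmetric. Three paths of lengths $1,2,3$ hang from $u_{h-3}$, ending in $z_1,z_3,u_h$. We call them the {\em legs}.

\begin{definition}[The frame $\F^G$]
For an $n$-frame $\F=\lr{W,R_1,\dots,R_n}$, the marked frame $\F^G$ has domain $W\times G$ and the following arrows:
\begin{itemize}
\item from $(w,g)$ to $(w,g')$, whenever there is an arrow from $g$ to $g'$ in $G$;
\item from $(w,a_i)$ to $(v,b_i)$, whenever $wR_iv$;
\item in the tense case only, from $(v,b_i)$ to $(w,a_i)$, whenever $wR_iv$.
\end{itemize}
The {\em colour} of $(w,g)$ is $g$. The points of colour $x_0$ are called {\em tips}, and $c$ is true exactly at the tips.
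\end{definition}

Put $\delta_0(q)=q$ and $\delta_{i+1}(q)=\Diamond^{i+1}q\land\neg\Diamond^iq$. Thus $\delta_i(q)$ says that the nearest $q$-point is exactly $i$ steps away.

\begin{lemma}\label{lem.colours}
For each $g\in G$ one can compute a $c$-free formula $\tau_g(q)$, with $q$ as its only variable, such that in every $\F^G$ the formula $\tau_g(c)$ is true exactly at the points of colour $g$.
\end{lemma}

\begin{proof}
Let $\rho(g)$ be the length of a shortest walk from $g$ to $x_0$ in $G$. A shortest walk from $u_j$ to $u_0$ stays on the spine. Indeed, it enters no dead end, and if it passed from $u_i$ to $y_i$, it would need $k$ more steps just to reach $\ell_i$, whereas $i\leq k$. Hence $\rho(u_j)=N+j$. For the same reason, if $j\geq1$, every neighbour of $u_j$ off the spine has $\rho$-value $N+j+1$. On $T'$ we have $\rho\leq N+k+|T'|$. Consequently $u_h$ is the only point with value $N+h$, and $u_{h-1},z_3$ are the only points with value $N+h-1$.

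The values of $a_i$ and $b_i$ differ by one. So no arrow of $\F^G$ lowers $\rho$ by more than one, and $\delta_i(c)$ is true at $(w,g)$ iff $\rho(g)=i$. We can therefore take $\tau_{x_i}=\delta_i$ for $i\leq N$, and
$$\tau_{u_h}=\delta_{N+h},\qquad \tau_{u_j}=\delta_{N+j}\land\Diamond\tau_{u_{j+1}}\ \ (0<j<h),\qquad \tau_{z_3}=\delta_{N+h-1}\land\neg\tau_{u_{h-1}}.$$

Suppose that $g$ is not a port, and that formulas have been found for $g$ and all its predecessors except one, $g'$. Then for $\tau_{g'}$ we take the conjunction of $\Diamond\tau_g$ with the negations of those formulas. This step yields, in turn, $z_2$ and $z_1$, the ports, the points $y_j$, the points on the path from $y_j$ to $\ell_j$, and the remaining points of $T$ in order of decreasing length.
\end{proof}

Let $\phi_1(q)$ result from $\phi_0$ by substituting, for each variable $p$, the disjunction of the $\tau_g(q)$ such that $g\in T$ and $p$ is true at $g$. By (\ref{eq.plant}),
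\begin{equation}\label{eq.refute}
\phi_1(c)\text{ is false at every point of colour }r\text{ in }\F^G.
\end{equation}

Once the colours are definable, Thomason's argument gives the next result. Its proof is in Appendix~\ref{app.proofs}.

\begin{proposition}\label{prop.sim}
One can compute a formula $\lambda\in\LEC$, a translation $\theta\mapsto\theta^\downarrow$ from $\LEC$ to the language of $S$, and a translation $\alpha\mapsto\alpha^\uparrow$ in the opposite direction, with the following properties. Put $\Lambda=\Ko+\lambda$ and $L^G=\{\theta\mid\theta^\downarrow\in L\}$.
\begin{enumerate}
\item The marked frames validating $\Lambda$ are, up to isomorphism, the frames $\F^G$, and $\Lambda$ is their logic. In particular $B\subseteq\Lambda$.
\item $\F^G\vDash\theta$ iff $\F\vDash\theta^\downarrow$; and $\F\vDash\alpha$ iff $\F^G\vDash\alpha^\uparrow$.
\item The map $L\mapsto L^G$ is an isomorphism from $\NExt S$ onto the lattice of $c$-logics containing $\Lambda$. Moreover, $\alpha\in L$ iff $\alpha^\uparrow\in L^G$; hence $(S+\alpha)^G=\Lambda+\alpha^\uparrow$.
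\end{enumerate}
\end{proposition}

\section{Expressing the constant}\label{sec.exp}

The following formula says that the present point looks like the end of a path of length $N$. Here $q_{-1}$ stands for $q_0$.
\begin{align*}
\eta(q_0,\dots,q_N)\ =\ &q_0\ \land\ \Box^N\bigwedge_{i<j\leq N}\neg(q_i\land q_j)\\
&\land\ \Box^{N-1}\bigwedge_{i<N}\bigl(q_i\to\Diamond q_{i-1}\land\Diamond q_{i+1}\land\Box(q_{i-1}\lor q_i\lor q_{i+1})\bigr).
\end{align*}
Satisfying $\eta$ takes at least three points, so $\neg\eta\in\Log C_2$.

\begin{lemma}\label{lem.detect}
In any model on $\F^G$:
\begin{enumerate}
\item if, for all $i,j\leq N$, the variable $q_i$ is true at $(w,x_j)$ just when $i=j$, then $\eta$ is true at $(w,x_0)$;
\item $\eta$ is true only at tips.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is immediate. For item 2, let $\eta$ be true at $s=(w,g)$. By induction on $j\leq N$, a point within $j$ steps of $s$ satisfies exactly one $q_i$, and $i\leq j$. Call $i$ its {\em label}, and call the point {\em inner} if it is within $N-1$ steps of $s$. An inner point with label $i\geq1$ has successors with labels $i-1$ and $i+1$. Therefore an inner point with only one successor other than itself has label $0$, and that successor has label $1$. It follows that along a pendant path of inner points the labels are $0,1,2,\dots$, counted from the free end.

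If $g$ is in the body, the whole body of the copy $\{w\}\times G$ is inner. The legs of lengths $1$ and $2$ then give $(w,u_{h-3})$ both label $1$ and label $2$, which is impossible. So $g=x_i$ with $i<N$. The points $(w,x_0),\dots,(w,x_i)$ are inner and have labels $0,\dots,i$. As $s$ has label $0$, we get $i=0$.
\end{proof}

The next lemma is the central one. It says that if no instance of $\eta$ detects a given tip, then everything reachable from that tip collapses.

\begin{lemma}\label{lem.collapse}
Let $y$ be a tip in a model on $\F^G$. If no $c$-free substitution instance of $\eta$ is true at $y$, then all formulas of $\Log C_2$ are true at all points reachable from $y$.
\end{lemma}

\begin{proof}
Let $y=(w,x_0)$, and write $g$ for $(w,g)$. Write $s\equiv s'$ if $s$ and $s'$ satisfy the same $c$-free formulas. We use the following form of the Hennessy--Milner argument:
\begin{quote}
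if $s\equiv s'$ and $s$ has finitely many successors, then the successors of $s$ and those of $s'$ meet the same $\equiv$-classes.
\end{quote}
Indeed, a successor of $s'$ inequivalent to all successors of $s$ could be separated from them by one formula $\chi$, and $\Diamond\chi$ would separate $s'$ from $s$. So the successors of $s'$ meet only finitely many classes, and the same argument applies in the other direction.

If $x_0,\dots,x_N$ were pairwise inequivalent, each could be separated from the others by a $c$-free formula, and Lemma~\ref{lem.detect}(1) would contradict the hypothesis. So there is a least $j\leq N$ such that $x_j\equiv x_i$ for some $i<j$. Let $P_0,\dots,P_{j-1}$ be the classes of $x_0,\dots,x_{j-1}$, and put $P_{-1}=P_0$.

For $m<j-1$, the successors of any member of $P_m$ meet exactly $P_{m-1},P_m,P_{m+1}$. Those of any member of $P_{j-1}$ meet exactly $P_{j-2},P_{j-1},P_i$. Since $x_j\in P_i$ has a successor in $P_{j-1}$, we have $i\geq j-2$. Thus these classes cover the submodel generated by $y$. Sending each point to its class is a bounded morphism from this submodel onto a model on the reflexive path with $j$ points.

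Suppose $j\geq3$. As in Lemma~\ref{lem.detect}, the free end of a leg is sent to an end of the path, and the following points of the leg are sent to consecutive points of the path, until the opposite end is reached. The legs of lengths $1$ and $2$ show that the image of $u_{h-3}$ is at distance $1$ from one end and at distance $2$ from the other. Hence $j=4$. But then the leg of length $3$ shows that this image is an end, a contradiction.

So $j\leq2$, and the path is $C_1$ or $C_2$. Both validate $\Log C_2$.
\end{proof}

We can now say without $c$ that a variable behaves like $c$. Put
\begin{align*}
\hat\eta(q)&=\eta(\delta_0(q),\dots,\delta_N(q)),\\
\gamma(q)&=\Box^{4N}\bigl((q\to\hat\eta(q))\land\Diamond^{2N}\hat\eta(q)\land\Diamond^{2N}\neg\phi_1(q)\bigr).
\end{align*}

\begin{lemma}\label{lem.gamma}\
\begin{enumerate}
\item $\gamma(c)\in\Lambda$.
\item $\gamma(q)\to(q\lra c)\in\Lambda$ and $\gamma(q)\to\Box^{4N}(c\to\hat\eta(q))\in\Lambda$.
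\item $\neg\gamma(q)\in\Ko+\phi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.detect}(1), $\hat\eta(c)$ holds at all tips. Every point is within $2N$ steps of a tip and of a point of colour $r$. With (\ref{eq.refute}), this gives item 1.

For item 2, $\hat\eta(q)$ implies $q$ by definition, and implies $c$ by Lemma~\ref{lem.detect}(2). A walk between distinct tips has length greater than $2N$. So a tip satisfying $\Diamond^{2N}\hat\eta(q)$ satisfies $\hat\eta(q)$ itself. Both claims follow.

Item 3 holds because $\phi_1(q)$ is a substitution instance of $\phi_0$.
\end{proof}

\begin{lemma}\label{lem.recover}
Let $\mathcal K$ be an elementary class of $n$-frames with logic $M\in\NExt S$, and let $\xi$ be $c$-free. Suppose that in every model on $\F^G$ with $\F\in\mathcal K$ the following holds: if a tip $y$ is reachable from a point satisfying $\xi$, then some formula of $\Log C_2$ is false at a point reachable from $y$. Then
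$$\xi\to\Box\gamma(\chi)\ \in\ M^G$$
for some $c$-free $\chi$ whose variables all occur in $\xi$.
\end{lemma}

\begin{proof}
Let $m$ be the modal depth of $\Box\gamma(q)$. By Lemma~\ref{lem.collapse}, none of these models has a point satisfying $\xi$ and, within $m$ steps of it, a tip falsifying all $c$-free instances of $\eta$. This is a set of first-order conditions on two points. As $G$ is finite, the construction $\F\mapsto\F^G$ commutes with ultraproducts, so compactness applies to our class of models. Hence finitely many instances of $\eta$ already make the conditions unsatisfiable. Let $\chi$ be their disjunction.

By Lemma~\ref{lem.detect}(2), $\chi$ implies $c$. So $\xi\to\Box^m(\chi\lra c)$ is valid on $\F^G$ for all $\F\in\mathcal K$. By Lemma~\ref{lem.gamma}(1), so is $\xi\to\Box\gamma(\chi)$, which thus belongs to $M^G$ by Proposition~\ref{prop.sim}(2). Finally, replace any variable not occurring in $\xi$ by one that does.
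\end{proof}

\section{Isomorphism Results}\label{sec.iso}

For $\theta\in\LEC$ of modal depth $m$, choose a variable $q$ not in $\theta$ and define the $c$-free formula
$$\theta^\flat\ =\ \Box^m\gamma(q)\to\theta[q/c],$$
where $[q/c]$ replaces $c$ by $q$. For every $c$-logic $\Lambda'\supseteq\Lambda$ we have
\begin{equation}\label{eq.flat}
\theta\in\Lambda'\quad\text{iff}\quad\theta^\flat\in\Lambda'.
\end{equation}
From left to right, use Lemma~\ref{lem.gamma}(2). From right to left, substitute $c$ for $q$ and use Lemma~\ref{lem.gamma}(1).

\begin{proposition}[Elimination of the constant]\label{prop.elim}
Let $\Lambda_0\supseteq\Lambda$ be a $c$-logic, and let $E=B+\Gamma$ be an essence logic containing $\neg\gamma(q)$. Suppose that there are $c$-free formulas $\nu(q)$ and $\chi_\varepsilon$, for $\varepsilon\in\Gamma$, such that $\Lambda_0$ contains
\begin{align}
&\Diamond\gamma(q)\to\Box\gamma(\nu(q)),\label{ax.prop}\\
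&\neg\varepsilon\to\gamma(\chi_\varepsilon)\qquad(\varepsilon\in\Gamma).\label{ax.start}
\end{align}
Let $D$ be the essence logic obtained by adding (\ref{ax.prop}) and (\ref{ax.start}) to $B$. Then $D\subseteq E\cap\Lambda_0$, and:
\begin{enumerate}
\item For all $\psi\in E$ and all $m$, there are finitely many $c$-free $\chi_i$ such that $\neg\psi\to\bigvee_i\Box^m\gamma(\chi_i)\in D$.
\item If the $c$-logic $\Lambda'=B+\Theta$ contains $\Lambda_0$, then $E\cap\Lambda'=D+\{\theta^\flat\mid\theta\in\Theta\}$.
\item The map $\Lambda'\mapsto E\cap\Lambda'$ is an isomorphism from the lattice of $c$-logics containing $\Lambda_0$ onto the interval $[E\cap\Lambda_0,E]$ of essence logics.
\end{enumerate}
\end{proposition}

\begin{proof}
The antecedents of (\ref{ax.prop}), of (\ref{ax.start}) and of every $\theta^\flat$ are refutable in $E$. So all these formulas lie in $E$, and $D\subseteq E\cap\Lambda_0$.

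For item 1, (\ref{eq.DT}) gives $\neg\psi\to\bigvee_i\Diamond^j\neg\varepsilon_i\in B$ for some $j$ and some instances $\varepsilon_i$ of members of $\Gamma$. By (\ref{ax.start}), each disjunct implies in $D$ a formula $\Diamond^j\gamma(\chi)$. By reflexivity, (\ref{ax.prop}) yields both
$$\Diamond\gamma(q)\to\gamma(\nu(q))\qquad\text{and}\qquad\gamma(q)\to\Box\gamma(\nu(q)).$$
Using the first $j$ times and the second $m$ times, we get $\Diamond^j\gamma(\chi)\to\Box^m\gamma(\nu^{j+m}(\chi))\in D$.

For item 2, write $D'$ for the right-hand side. By (\ref{eq.flat}), $D'\subseteq E\cap\Lambda'$. Conversely, let $\psi\in E\cap\Lambda'$. By (\ref{eq.DT}), the $c$-logic generated by $B$ contains a formula $\Box^j\bigwedge_i\theta_i'\to\psi$, where each $\theta'_i$ is an instance of some $\theta_i\in\Theta$. The axioms of $B$ do not mention $c$, so we may replace $c$ throughout the derivation by a fresh variable $q$. This gives
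$$\Box^j\bigwedge_i\theta_i'[q/c]\to\psi\ \in\ B.$$
If $m_i$ is the depth of $\theta_i$, then $\Box^{m_i}\gamma(q)\to\theta'_i[q/c]$ is an instance of $\theta_i^\flat$. Hence $\Box^m\gamma(q)\to\psi\in D'$ for large $m$. Since $q$ does not occur in $\psi$, we may substitute for it each of the formulas $\chi_i$ of item 1. We obtain $\neg\psi\to\psi\in D'$, and so $\psi\in D'$.

For item 3, the map is monotone. It reflects inclusion, since $\theta\in\Lambda'$ iff $\theta^\flat\in E\cap\Lambda'$. Let $E\cap\Lambda_0\subseteq E'\subseteq E$, and let $\Lambda'$ be the $c$-logic generated by $\Theta=\Lambda_0\cup E'$. Clearly $E'\subseteq E\cap\Lambda'$. If $\theta\in\Lambda_0$, then $\theta^\flat\in E\cap\Lambda_0\subseteq E'$. If $\theta\in E'$, then $\theta$ is the consequent of $\theta^\flat$, so again $\theta^\flat\in E'$. By item 2, $E\cap\Lambda'\subseteq E'$. Thus the map is onto.
\end{proof}

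\begin{theorem}[Simulation of tense logics]\label{thm.tense}
Let $B\in\{\Ko,\KBo\}$, let $E$ be an essence logic with $B\subsetneq E\subseteq\Log C_2$, and let $n\geq1$. There are a finite frame $G$, an essence logic $E_0\supseteq B$, and a lattice isomorphism $\Phi$ from $\NExt\Ktn$ onto the interval $[E_0,E]$, with the following properties.
\begin{enumerate}
\item If $E=B+\varepsilon$, then from $\varepsilon$, $n$ and a tense formula $\alpha$ one can compute $\alpha^\sharp\in\LEA$ such that $\Phi(\Ktn+\alpha)=B+\alpha^\sharp$.
\item $\F^G\vDash\Phi(L)$ iff $\F\vDash L$. Every rooted frame that validates $\Phi(L)$ but not $E$ is isomorphic to some $\F^G$ with $\F\vDash L$.
\item Let $P$ be any of completeness, the finite model property, tabularity, decidability and finite axiomatizability. If $E$ has $P$, then $\Phi(L)$ has $P$ iff $L$ has $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
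Choose $\phi_0\in E\setminus B$, and use the tense case of Section~\ref{sec.sim}. By Lemma~\ref{lem.gamma}(3), $\neg\gamma(q)\in E$. Reachability in $\F^G$ is symmetric, since $G$ is strongly connected and the arrows between ports go both ways. So for each $\psi\in E\subseteq\Log C_2$, Lemma~\ref{lem.recover} applies to $\xi=\neg\psi$ and the class of all $n$-frames. This gives (\ref{ax.start}) in $\Lambda$ for any set $\Gamma$ of axioms of $E$ over $B$. Taking $\psi=\neg\Diamond\gamma(q)$ gives (\ref{ax.prop}). By Propositions~\ref{prop.sim} and~\ref{prop.elim},
$$\Phi(L)=E\cap L^G$$
is an isomorphism onto $[E_0,E]$, where $E_0=E\cap\Lambda\supseteq B$.

\medskip
Item 1. Take $\phi_0=\varepsilon$ and $\Gamma=\{\varepsilon\}$. A finite countermodel to $\varepsilon$ can be found by search, and it determines $G$, $\lambda$ and $\gamma$. The formulas $\nu$ and $\chi_\varepsilon$ exist, so they can be found by enumerating the theorems of $\Ko+\lambda$. By Propositions~\ref{prop.sim}(3) and~\ref{prop.elim}(2), we can take for $\alpha^\sharp$ the conjunction of (\ref{ax.prop}), (\ref{ax.start}), $\lambda^\flat$ and $(\alpha^\uparrow)^\flat$.

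\medskip
Item 2. If $\F\vDash L$, then $\F^G$ validates $L^G$, hence $\Phi(L)$. By (\ref{eq.flat}) for the logic of $\F^G$, and by Proposition~\ref{prop.sim}(2),
\begin{equation}\label{eq.frames}
\F\vDash\alpha\quad\text{iff}\quad\F^G\vDash(\alpha^\uparrow)^\flat.
\end{equation}
As $(\alpha^\uparrow)^\flat\in\Phi(L)$ for all $\alpha\in L$, the converse follows.

Now let $\mathcal H$ be a frame with root $s$ that validates $\Phi(L)$ but not $E$. Prefixing boxes if necessary, we find a formula of $E$ refutable at $s$. By Proposition~\ref{prop.elim}(1), for every $m$ there is a set $X_m$ such that $\Box^m\gamma(q)$ is true at $s$ when $q$ denotes $X_m$. The formula
$$\gamma(p)\land\gamma(q)\to(p\lra q)$$
belongs to $E\cap\Lambda$ by Lemma~\ref{lem.gamma}, so it is valid on $\mathcal H$. Hence, for $m\leq m'$, the sets $X_m$ and $X_{m'}$ agree within $m$ steps of $s$. Let $X$ be the set that agrees with each $X_m$ within $m$ steps of $s$. Since $\gamma$ has finite depth, $\gamma(q)$ is true everywhere when $q$ denotes $X$.

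Mark $\mathcal H$ with $X$. For each $\theta\in L^G$, the formula $\theta^\flat$ is valid on $\mathcal H$, so $\theta$ is valid on the marked frame. By Proposition~\ref{prop.sim}, the marked frame is isomorphic to some $\F^G$ with $\F\vDash L$.

\medskip
Item 3. For a class $\mathcal K$ of $n$-frames, Proposition~\ref{prop.sim}(2) gives
$$\Phi(\Log\mathcal K)=E\cap\Log\{\F^G\mid\F\in\mathcal K\}.$$
So each of the first three properties passes from $E$ and $L$ to $\Phi(L)$. Conversely, let $\Phi(L)$ be the logic of a class of frames, which we may take to be rooted. By item 2, its members that do not validate $E$ have the form $\F^G$. Choose one such $\F$ for each of them, and let $\mathcal K$ be the resulting class. The other members validate $E\supseteq\Phi(L)$, so $\Phi(L)=\Phi(\Log\mathcal K)$ by the displayed equation. Hence $L=\Log\mathcal K$. If the original class consists of finite frames, or of finitely many finite frames, then so does $\mathcal K$.

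For decidability, note that $\psi\in\Phi(L)$ iff $\psi\in E$ and $\psi^\downarrow\in L$, and that $\alpha\in L$ iff $(\alpha^\uparrow)^\flat\in\Phi(L)$.

Finally, if $E$ is finitely axiomatizable, then so is $E_0$, by item 1. In an interval of logics whose least member is finitely axiomatizable, the finitely axiomatizable logics are exactly the compact elements. An isomorphism preserves and reflects compactness.
\end{proof}

For symmetric logics the hypothesis of the theorem is exact.

\begin{corollary}\label{cor.sym}
Let $n\geq1$. An extension $E$ of $\KBo$ is the top of an interval of extensions of $\KBo$ isomorphic to $\NExt\Ktn$ iff $E$ is none of $\KBo$, $\Log C_1$ and the inconsistent logic.
\end{corollary}

\begin{proof}
By Theorem~\ref{q.miyazaki}, every other extension satisfies the hypothesis of Theorem~\ref{thm.tense}. An interval with top $\KBo$ has one element. By Theorem~\ref{q.miyazaki} again, a nontrivial interval whose top is $\Log C_1$ or the inconsistent logic has a greatest element below its top. But there is no greatest consistent member of $\NExt\Ktn$, since each of $\lr{1}\top$ and $[1]\bot$ is a consistent axiom.
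\end{proof}

In the modal case reachability is not symmetric, and a remote part of a model may collapse while the rest does not. We prevent this by adding a world that every world sees. For a possibly empty $n$-frame $\F$ with domain $W$, let $\F_\infty$ be the $(n+2)$-frame with one new point $\infty$, the same $R_1,\dots,R_n$, and
$$R_{n+1}=(W\cup\{\infty\})\times\{\infty\},\qquad R_{n+2}=\{(\infty,\infty)\}.$$
Up to isomorphism, these frames form an elementary class. Let $M_n$ be its modal logic. The next lemma is proved in Appendix~\ref{app.proofs}.

\begin{lemma}\label{lem.sink}
$M_n$ is finitely axiomatizable, and $\NExt\Kn$ is isomorphic to an interval of $\NExt M_n$ with least element $M_n$.
\end{lemma}

\begin{theorem}[Simulation of modal logics]\label{thm.modal}
Let $E\neq\Ko$ be an essence logic, and let $n\geq1$. Then $\NExt\Kn$ is isomorphic to an interval of essence logics all contained in $E$. The isomorphism preserves and reflects finite axiomatizability.
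\end{theorem}

\begin{proof}
Choose $\phi_0\in E\setminus\Ko$, and use the modal case of Section~\ref{sec.sim} with $n+2$ modalities. Put $E_1=\Ko+\neg\gamma(q)$. By Lemma~\ref{lem.gamma}(3), $E_1\subseteq E$. We apply Proposition~\ref{prop.elim} to $E_1$, with $\Gamma=\{\neg\gamma(q)\}$ and $\Lambda_0=M_n^G$. For $\chi_\varepsilon=q$, formula (\ref{ax.start}) is a tautology.

To obtain (\ref{ax.prop}), note that in $(\F_\infty)^G$ the tip $(\infty,x_0)$ is within $4N$ steps of every point. So if $\Diamond\gamma(q)$ is true anywhere, then $\hat\eta(q)$ is true at this tip, by Lemma~\ref{lem.gamma}(2). The formula $\neg\hat\eta(q)\in\Log C_2$ is then false at a point reachable from every tip. Thus Lemma~\ref{lem.recover} applies to $\xi=\Diamond\gamma(q)$ and gives (\ref{ax.prop}).

By Propositions~\ref{prop.sim}(3) and~\ref{prop.elim}(3), $\NExt M_n$ is isomorphic to $[E_1\cap M_n^G,E_1]$. Compose this with the isomorphism of Lemma~\ref{lem.sink}. The least member of the resulting interval is $E_1\cap M_n^G$, which is finitely axiomatizable by Proposition~\ref{prop.elim}(2). So the last claim follows by considering compact elements, as before.
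\end{proof}

\section{Axiomatizations}\label{sec.ax}

The isomorphism of Theorem~\ref{thm.tense} sends the inconsistent logic to $E$. It thereby turns the consistency problem for tense logics, known to be undecidable~\cite{CS}, into the problem of recognizing axioms for $E$. We need that undecidability in the following form.

\begin{lemma}\label{lem.tiles}
Let $J$ be a consistent, finitely axiomatized tense logic. From a finite set $\mathcal T$ of Wang tiles one can compute a finite axiomatization of a tense logic $J_{\mathcal T}\supseteq J$, with additional modalities, such that:
\begin{enumerate}
\item if $\mathcal T$ does not tile the plane, then $J_{\mathcal T}$ is inconsistent;
\item if $\mathcal T$ tiles the plane, then $J_{\mathcal T}$ is conservative over $J$, and for each frame $\F$ of $J$, the disjoint union of countably many copies of $\F$ expands to a frame of $J_{\mathcal T}$.
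\end{enumerate}
\end{lemma}

\begin{proof}
Add two relations, with the Sahlqvist axioms saying that they are commuting bijections. Add a relation $R_t$ for each tile $t$, and read $\lr{t}\top$ as `tile $t$ is placed here'. Add variable-free axioms saying that each point carries exactly one tile, and that tiles match along the two bijections. If the new axioms are consistent, they have a nonempty frame by Sahlqvist's theorem, and the orbit of any point yields a tiling.

Conversely, a tiling makes $\mathbb Z^2$ a frame for the new axioms, with $R_t$ the identity on the cells carrying $t$. Given a general frame $\gF$ for $J$ with domain $W$, let each relation act on its own coordinate of $W\times\mathbb Z^2$. Admit the finite unions of sets $X\times Y$ with $X$ admissible in $\gF$. This general frame validates the new axioms, and it validates the same formulas of the old language as $\gF$. If $\gF$ is a Kripke frame, the same holds with all subsets admitted. Item 2 follows.
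\end{proof}

\begin{theorem}[Recognizing axioms]\label{thm.ax}\
\begin{enumerate}
\item Let $B\in\{\Ko,\KBo\}$, and let $E$ be finitely axiomatizable with $B\subsetneq E\subseteq\Log C_2$. No algorithm decides, given $\phi$, whether $B+\phi=E$. This remains so if it is promised that $\phi\in E$ and that $B+\phi$ has the same frames as $E$.
\item Let $E$ be a finitely axiomatizable extension of $\KBo$. The set $\{\phi\mid\KBo+\phi=E\}$ is decidable iff $E$ is $\KBo$, $\Log C_1$ or the inconsistent logic.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, let $J$ be Thomason's tense logic without frames (Theorem~\ref{q.thomason}). By Theorem~\ref{thm.tense}(1), which is uniform in $n$, we can compute from $\mathcal T$ a formula $\phi_{\mathcal T}$ with $B+\phi_{\mathcal T}=\Phi(J_{\mathcal T})\subseteq E$. Since $J_{\mathcal T}$ has no nonempty frames, Theorem~\ref{thm.tense}(2) shows that this logic has the same rooted frames as $E$, and so the same frames. It equals $E$ iff $J_{\mathcal T}$ is inconsistent, that is, iff $\mathcal T$ does not tile the plane. This is undecidable (Theorem~\ref{q.undec}).

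For item 2, by item 1 and Theorem~\ref{q.miyazaki} only the three listed logics remain. We have $\KBo+\phi=\KBo$ iff $\phi\in\KBo$, which is decidable. By Theorem~\ref{q.miyazaki}, $\KBo+\phi$ is inconsistent iff $C_1\nvDash\phi$, and it is $\Log C_1$ iff $C_1\vDash\phi$ and $C_2\nvDash\phi$.
\end{proof}

In the rest of this section and in the next, we use Theorem~\ref{thm.tense} with $B=\KBo$ and $E=\Log C_2$. This logic is tabular, hence decidable and finitely axiomatizable.

\begin{theorem}\label{thm.props}
For each of completeness, the finite model property, tabularity and decidability, it is undecidable whether $\KBo+\phi$ has that property.
\end{theorem}

\begin{proof}
For the first three, use the formulas $\phi_{\mathcal T}$ above. If $\mathcal T$ does not tile the plane, the logic is $\Log C_2$ and has all three properties. Otherwise it is strictly weaker than $\Log C_2$ with the same frames, so it is incomplete and has none of them.

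For decidability, take a finitely presented group with unsolvable word problem (Theorem~\ref{q.undec}). Let $J$ have one relation for each generator. Its axioms say that these relations are bijections and that $\lr{w}p\lra p$ for each relator $w$, where $\lr{w}$ is the string of diamonds spelling $w$. These are Sahlqvist axioms, and their frames are the actions of the group. So for any word $w$, we have $\lr{w}p\lra p\in J$ iff $w$ denotes the identity. Thus $J$ is consistent and undecidable. By Lemma~\ref{lem.tiles} and Theorem~\ref{thm.tense}(3), $\Phi(J_{\mathcal T})$ is decidable iff $\mathcal T$ does not tile the plane.
\end{proof}

\section{Frame correspondence}\label{sec.corr}

Marcos~\cite[Open 4.4]{Marcos} asked which frame properties are definable in $\LEA$. By Theorem~\ref{thm.tense}(2), every tense-definable class is encoded by an $\LEA$-definable class of symmetric frames. The following results limit what a description of these classes can achieve.

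\begin{theorem}
It is undecidable whether the class of symmetric frames validating a given $\LEA$-formula is first-order definable.
\end{theorem}

\begin{proof}
Let $J=\mathbf K^t_1+([1]([1]p\to p)\to[1]p)$, and compute $\phi_{\mathcal T}$ with $\KBo+\phi_{\mathcal T}=\Phi(J_{\mathcal T})$. If $\mathcal T$ does not tile the plane, this logic is $\Log C_2$. Its frames are, up to loops, the equivalence relations with classes of size at most two. They are defined by a first-order sentence.

Suppose that $\mathcal T$ tiles the plane. By Lemma~\ref{lem.tiles}, $J_{\mathcal T}$ has a frame $\F$ in which $R_1$ is a disjoint union of copies of $\lr{\mathbb N,>}$. A nonprincipal ultrapower $\F'$ of $\F$ over $\mathbb N$ has an infinite $R_1$-walk, so it refutes the axiom of $J$. By Theorem~\ref{thm.tense}(2), $\F^G$ validates $\Phi(J_{\mathcal T})$, while its ultrapower $(\F')^G$ does not. So the class is not definable even by a set of first-order sentences.
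\end{proof}

\begin{theorem}
Second-order validity is many-one reducible to the following problem: given $\phi,\psi\in\LEA$, does every symmetric frame validating $\phi$ validate $\psi$?
\end{theorem}

\begin{proof}
By Theorem~\ref{q.thomason}, it suffices to reduce frame consequence between unimodal formulas $\alpha,\beta$. Take $n=1$, $\phi=\alpha^\sharp$ and $\psi=(\beta^\uparrow)^\flat$. If $\F$ validates $\alpha$ but not $\beta$, then $\F^G$ is symmetric and validates $\phi$, and it refutes $\psi$ by (\ref{eq.frames}). Conversely, suppose that a symmetric frame validates $\phi$ and refutes $\psi$. We may take it to be rooted. As $\psi\in E$, Theorem~\ref{thm.tense}(2) shows that it is isomorphic to some $\F^G$ with $\F\vDash\alpha$. By (\ref{eq.frames}), $\F\nvDash\beta$.
\end{proof}

\section{Comparison with the literature}\label{sec.comp}

The translation of $\Box\phi$ as $\phi\land\circ\phi$, used by Fan~\cite{Fan} and by Gilbert and Venturi~\cite{GV}, also associates an essence logic with each normal modal logic. However, it identifies a logic with its extension by $\Box p\to p$. Passing to the $\LEA$-fragment of a logic also loses information; Je\v r\'abek~\cite{Jerabek} studies how much. Our simulations identify no two logics, and they reach every logic in an interval.

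The closest predecessor is Thomason's simulation~\cite{Th74}. Kracht and Wolter~\cite{KW} showed that it maps the lattice of normal bimodal logics isomorphically onto an interval of $\NExt\mathbf K$, and that it transfers many properties. Proposition~\ref{prop.sim} and Lemma~\ref{lem.sink} adapt their arguments. Their simulating frames contain an irreflexive dead end, from which the needed constants are defined, and the top of their interval is one particular logic. The new steps here are those of Section~\ref{sec.exp} and Proposition~\ref{prop.elim}. They dispense with definable constants and, in Theorem~\ref{thm.tense}, allow the top to be prescribed. By Proposition~\ref{prop.KT}, our results can equally be read as results on $\NExt\mathbf{KT}$ and $\NExt\mathbf{KTB}$. We know of no earlier simulation onto an interval of either lattice.

The idea of attaching a construction to a remote part of a countermodel to $E$, and then intersecting with $E$, comes from Blok's work on degrees of incompleteness~\cite{Blok78,Blok80}. It is also used in Chagrov's undecidability results for $\NExt\mathbf K$; see~\cite[Chapters 10 and 17]{CZ}. Combining a consistency problem with a fixed logic in fresh modalities, as in Lemma~\ref{lem.tiles}, is a method of Thomason~\cite{Th82}, developed in~\cite{KW}. Without symmetry, the undecidability of completeness, the finite model property, decidability and first-order definability is known already for extensions of $\mathbf{S4}$~\cite{Chagrova,CZ}. For these properties our contribution is the symmetric case. Chen and Takahashi~\cite{CT} have recently proved results of this kind for transitive tense logics.

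For $\NExt\mathbf{KTB}$, Miyazaki constructed continuum many incomplete logics~\cite{Miy1} and identified the third largest logic~\cite{Miy2}, and Kowalski and Miyazaki~\cite{KM} determined the splittings. Koussas, Kowalski, Miyazaki and Stevens~\cite{KKMS} found continuum many logics immediately below $\Log C_2$, using graphs with very few bounded morphic images. Lemma~\ref{lem.collapse} is in the same spirit, but it holds with an arbitrary frame attached at the ports. Their theorem is recovered by applying Theorem~\ref{thm.tense}, with $E=\Log C_2$, to Kowalski's continuum of maximal consistent tense logics~\cite{Kowalski}.

\section{Closing words}\label{sec.close}

The lattice of essence logics contains each lattice $\NExt\Kn$ as an interval, and its symmetric part contains each lattice $\NExt\Ktn$ directly below all but three of its members. Thus the expressive weakness of $\LEA$ on models does not simplify the general problems of axiomatization and frame definability.

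Two questions remain open. First, Theorem~\ref{thm.tense} requires $E$ to be valid on $C_2$. Corollary~\ref{cor.sym} shows that this is necessary for intervals of symmetric logics, but we do not know whether it is necessary over $\Ko$. For logics such as $\Log C_1$, Theorem~\ref{thm.modal} gives an interval below $E$ whose top need not be $E$. Second, the proof of Theorem~\ref{thm.modal} uses one-way arrows, and we do not know whether $\NExt\mathbf K$ is isomorphic to an interval of extensions of $\KBo$.

\begin{thebibliography}{99}
\bibitem{Berger} R. Berger. The undecidability of the domino problem. {\em Memoirs of the American Mathematical Society}, 66, 1966.
\bibitem{BRV} P. Blackburn, M. de Rijke and Y. Venema. {\em Modal Logic}. Cambridge University Press, 2001.
\bibitem{Blok78} W. J. Blok. On the degree of incompleteness in modal logics and the covering relation in the lattice of modal logics. Report 78-07, University of Amsterdam, 1978.
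\bibitem{Blok80} W. J. Blok. The lattice of modal logics: an algebraic investigation. {\em Journal of Symbolic Logic}, 45:221--236, 1980.
\bibitem{Boone} W. W. Boone. The word problem. {\em Annals of Mathematics}, 70:207--265, 1959.
\bibitem{CS} A. Chagrov and V. Shehtman. Algorithmic aspects of propositional tense and modal logics. In {\em Computer Science Logic}, LNCS 933. Springer, 1995.
\bibitem{CZ} A. Chagrov and M. Zakharyaschev. {\em Modal Logic}. Oxford University Press, 1997.
\bibitem{Chagrova} L. A. Chagrova. An undecidable problem in correspondence theory. {\em Journal of Symbolic Logic}, 56:1261--1272, 1991.
\bibitem{CT} Q. Chen and T. Takahashi. Most properties are undecidable for transitive tense logics. arXiv:2606.31863, 2026.
\bibitem{Fan} J. Fan. Logics of essence and accident. arXiv:1506.01872, 2015.
\bibitem{GV} D. Gilbert and G. Venturi. Reflexive-insensitive modal logics. {\em Review of Symbolic Logic}, 9:167--180, 2016.
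\bibitem{Jerabek} E. Je\v r\'abek. Cluster expansion and the boxdot conjecture. {\em Mathematical Logic Quarterly}, 62, 2016.
\bibitem{KKMS} J. Koussas, T. Kowalski, Y. Miyazaki and M. Stevens. Normal extensions of KTB of codimension 3. In {\em Advances in Modal Logic}, volume 12, 2018.
\bibitem{Kowalski} T. Kowalski. Varieties of tense algebras. {\em Reports on Mathematical Logic}, 32, 1998.
\bibitem{KM} T. Kowalski and Y. Miyazaki. All splitting logics in the lattice NExt(KTB). In {\em Towards Mathematical Philosophy}. Springer, 2009.
\bibitem{KW} M. Kracht and F. Wolter. Normal monomodal logics can simulate all others. {\em Journal of Symbolic Logic}, 64:99--138, 1999.
\bibitem{Kushida} H. Kushida. The modal logic of G\"odel sentences. {\em Journal of Philosophical Logic}, 39, 2010.
\bibitem{Makinson} D. Makinson. Some embedding theorems for modal logic. {\em Notre Dame Journal of Formal Logic}, 12:252--254, 1971.
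\bibitem{Marcos} J. Marcos. Logics of essence and accident. {\em Bulletin of the Section of Logic}, 34:43--56, 2005.
\bibitem{Miy1} Y. Miyazaki. Kripke incomplete logics containing KTB. {\em Studia Logica}, 85, 2007.
\bibitem{Miy2} Y. Miyazaki. A splitting logic in NExt(KTB). {\em Studia Logica}, 85, 2007.
\bibitem{Steinsvold} C. Steinsvold. Completeness for various logics of essence and accident. {\em Bulletin of the Section of Logic}, 37, 2008.
\bibitem{Steinsvold2} C. Steinsvold. A note on logics of ignorance and borders. {\em Notre Dame Journal of Formal Logic}, 49, 2008.
\bibitem{Th72} S. K. Thomason. Semantic analysis of tense logics. {\em Journal of Symbolic Logic}, 37:150--158, 1972.
\bibitem{Th74} S. K. Thomason. Reduction of tense logic to modal logic, I. {\em Journal of Symbolic Logic}, 39:549--551, 1974.
\bibitem{Th75} S. K. Thomason. Reduction of second-order logic to modal logic. {\em Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 21:107--114, 1975.
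\bibitem{Th82} S. K. Thomason. Undecidability of the completeness problem of modal logic. In {\em Universal Algebra and Applications}, Banach Center Publications 9, 1982.
\end{thebibliography}

\appendix

\section{Omitted proofs}\label{app.proofs}

\begin{proof}[Proof of Proposition~\ref{prop.sim}]
Write $c_g$ for $\tau_g(c)$; note that $c_{x_0}=c$. For a walk $\sigma=(g_0,\dots,g_j)$ in $G$, possibly of length $0$, put
$$\lr{\sigma}\theta=c_{g_0}\land\Diamond(c_{g_1}\land\dots\land\Diamond(c_{g_j}\land\theta)\cdots).$$
The {\em port pairs} are the pairs $(a_i,b_i)$ and, in the tense case, also $(b_i,a_i)$. No port pair is an arrow of $G$. Let $\lambda$ be the conjunction of:
\begin{enumerate}
\item[(a)] the formula saying that exactly one $c_g$ holds;
\item[(b)] $c_g\to\Diamond c_{g'}$, for each arrow $(g,g')$ of $G$;
\item[(c)] $c_g\to\neg\Diamond c_{g'}$, if $(g,g')$ is neither an arrow of $G$ nor a port pair;
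\item[(d)] $\lr{\sigma}p\to\neg\lr{\sigma'}\neg p$, for all walks $\sigma,\sigma'$ of length at most $4N$ with the same first point and the same last point;
\item[(e)] in the tense case, $c_g\land p\to\Box(c_{g'}\to\Diamond p)$, for each port pair $(g,g')$.
\end{enumerate}
By Lemma~\ref{lem.colours}, every $\F^G$ validates $\lambda$.

Conversely, let a marked frame validate $\lambda$. By (a), each point has a unique colour. By (b), each walk of $G$ lifts to a walk from any point of its first colour. By (d), for walks of length at most $4N$, the end of a lift depends only on its starting point and its last colour.

Let $W$ be the set of points of colour $x_0$. For each $g$, lifting a shortest walk from $x_0$ to $g$ maps $W$ to the points of colour $g$. Lifting a shortest walk back gives the inverse map, as we see by comparing the two round trips with walks of length $0$. So the domain may be identified with $W\times G$. If $(g,g')$ is an arrow of $G$, possibly a loop, then (b) and (d) show that $(w,g')$ is the unique successor of $(w,g)$ of colour $g'$. By (c), all other arrows lie over port pairs. Let $wR_iv$ iff there is an arrow from $(w,a_i)$ to $(v,b_i)$. In the tense case, (e) says that the arrows between ports go both ways. Thus the marked frame is $\F^G$.

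The $c_g$ are variable-free, so the conjuncts of $\lambda$ are Sahlqvist formulas. Hence $\Lambda$ is complete, which proves item 1. Moreover, the canonical marked frame of every $c$-logic containing $\Lambda$ validates $\lambda$.

\medskip
For $X\subseteq W\times G$, let $X_g=\{w\mid(w,g)\in X\}$. Then $(\Diamond X)_g$ is the union of the following sets: the $X_{g'}$ for the successors $g'$ of $g$ in $G$; the set $\lr{i}X_{b_i}$ if $g=a_i$; and, in the tense case, the set $\lr{-i}X_{a_i}$ if $g=b_i$. So a general frame $\gF=\lr{\F,A}$ gives a general frame $\gF^G$ on $\F^G$, in which $X$ is admissible iff all $X_g$ are in $A$.

Define $\theta_g$ by recursion. For a variable $p$, the $p_g$ are distinct variables. The constant $c$ becomes $\top$ if $g=x_0$, and $\bot$ otherwise. Boolean connectives are kept, and $(\Diamond\theta)_g$ is the disjunction corresponding to the union just described. Put $\theta^\downarrow=\bigwedge_g\theta_g$. Then $\gF^G\vDash\theta$ iff $\gF\vDash\theta^\downarrow$.

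Let $g\leadsto g'$ be a fixed shortest walk from $g$ to $g'$. In $\F^G$ we have
\begin{equation}\label{eq.move}
\lr{g\leadsto g'}X=X_{g'}\times\{g\}.
\end{equation}
Let $\alpha\mapsto\alpha^*$ keep variables and Boolean connectives, and put
\begin{align*}
(\lr{i}\alpha)^*&=\lr{x_0\leadsto a_i}\Diamond\lr{b_i\leadsto x_0}\alpha^*,\\
(\lr{-i}\alpha)^*&=\lr{x_0\leadsto b_i}\Diamond\lr{a_i\leadsto x_0}\alpha^*.
\end{align*}
By induction, $\alpha^*$ is true at $(w,x_0)$ iff $\alpha$ is true at $w$ under the valuation read off the tips. With $\alpha^\uparrow=c\to\alpha^*$, we get $\gF\vDash\alpha$ iff $\gF^G\vDash\alpha^\uparrow$. This proves item 2, for general frames as well.

\medskip
Each $L\in\NExt S$ is the logic of a general frame $\gF$, which is empty if $L$ is inconsistent. Then $L^G=\Log\gF^G$. So $L^G$ is a $c$-logic containing $\Lambda$, and $\alpha\in L$ iff $\alpha^\uparrow\in L^G$. Hence $L\mapsto L^G$ preserves and reflects inclusion.

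Let $\Lambda'\supseteq\Lambda$. Its canonical general frame is based on some $\F^G$. Let $A$ consist of the $Y\subseteq W$ such that $Y\times\{x_0\}$ is admissible. Then $A$ is closed under the Boolean operations and, by the clauses for $\alpha^*$, under the diamonds. By (\ref{eq.move}), a set $X$ is admissible iff all $X_g$ are in $A$. So the canonical general frame is $\gF^G$ for $\gF=\lr{\F,A}$, and $\Lambda'=(\Log\gF)^G$. This proves item 3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.sink}]
Put $o=\lr{n+2}\top$. The following axioms, where $1\leq i\leq n$, are valid on every $\F_\infty$ and are equivalent to Sahlqvist formulas:
\begin{gather*}
\lr{n+2}p\to p,\qquad \lr{n+1}o,\qquad \lr{n+1}p\to[n+1]p,\qquad o\land p\to[n+1]p,\\
\lr{n+1}p\to[i][n+1]p,\qquad o\to[i]\bot,\qquad [i]\neg o.
\end{gather*}
In a frame for them, $R_{n+2}$ is the identity on the $o$-points, and no $R_i$ with $i\leq n$ involves an $o$-point. The relation $R_{n+1}$ is a function onto the $o$-points that fixes them, and its value does not change along any arrow. So a rooted frame for the axioms has exactly one $o$-point, and is of the form $\F_\infty$. By Sahlqvist's theorem, they axiomatize $M_n$.

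For a general frame $\gF$, let $\gF_\infty$ admit the sets $X$ and $X\cup\{\infty\}$ with $X$ admissible in $\gF$. Every consistent extension of $M_n$ is the logic of the point-generated subframes of its canonical general frame. These have the form $\gF_\infty$, because $o$ defines $\{\infty\}$. Let $O$ be the logic of the one-point frame $\emptyset_\infty$, which is a generated subframe of each of them.

For a formula $\alpha$ in $n$ modalities, $\gF\vDash\alpha$ iff $\gF_\infty\vDash o\lor\alpha$. Now let $\beta$ be a formula in $n+2$ modalities. An assignment $v$ of truth values to its variables at $\infty$ determines the truth values of all its subformulas there. Obtain $\beta_v$ by replacing each outermost subformula $\lr{n+1}\beta'$ by the truth value of $\beta'$ at $\infty$, and then each subformula $\lr{n+2}\beta'$ by $\bot$. Then $\gF_\infty\vDash\beta$ iff $\beta\in O$ and $\gF\vDash\beta_v$ for all $v$.

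Put $L_\infty=\{\beta\in O\mid\beta_v\in L\text{ for all }v\}$. If $L$ is the logic of a nonempty class of possibly empty general frames $\gF$, then $L_\infty$ is the logic of the corresponding $\gF_\infty$. Hence $L\mapsto L_\infty$ maps $\NExt\Kn$ onto $[M_n,O]$. It is monotone, and it reflects inclusion because $\alpha\in L$ iff $o\lor\alpha\in L_\infty$.
\end{proof}

\section{Preliminaries}\label{app.prelim}

We use the following textbook facts~\cite{BRV,CZ}. Bounded morphisms and generated submodels preserve truth. Every normal logic is the logic of its canonical general frame. A Sahlqvist formula is valid on the canonical Kripke frame of every normal logic containing it. The logics $\mathbf{KT}$ and $\mathbf{KTB}$ have the finite model property and are decidable. Tabular logics are finitely axiomatizable.

The three theorems below are needed only for the consequences of Theorems~\ref{thm.tense} and~\ref{thm.modal}, and not for their proofs.

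\begin{theorem}[Makinson~\cite{Makinson}, Miyazaki~\cite{Miy2}]\label{q.miyazaki}
Every consistent normal extension of $\mathbf{KTB}$ either equals $\Log C_1$ or is contained in $\Log C_2$, and $\Log C_2\subsetneq\Log C_1$.
\end{theorem}

\begin{theorem}[Thomason~\cite{Th72,Th75}]\label{q.thomason}\
\begin{enumerate}
\item There is a consistent, finitely axiomatizable extension of $\mathbf K^t_1$ that is valid on no nonempty Kripke frame.
\item Second-order validity is many-one reducible to the problem whether every frame validating a given unimodal formula $\alpha$ validates a given unimodal formula $\beta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Berger~\cite{Berger}; Novikov and Boone~\cite{Boone}]\label{q.undec}
It is undecidable whether a finite set of Wang tiles tiles $\mathbb Z^2$. There is a finitely presented group with unsolvable word problem.
\end{theorem}

\end{document}
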